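# A large-update modified-Newton algorithm with cube-root complexity for monotone linear complementarity problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— By changing the scaling and the right-hand side of the modified-Newton (square root) system, we obtain a large-update algorithm for the monotone horizontal linear complementarity problem that needs no feasible starting point. Given bounds on $\|x^*\|_\infty$ and $\|s^*\|_1$ for some solution, it solves $O((n/\varepsilon)^{1/3}+1/\varepsilon)$ Newton systems. Its output satisfies the linear equations, and has duality gap and sign violations at most $\varepsilon$ relative to these bounds. For $n^{-1/2}\le\varepsilon\le 1/12$ this is optimal, up to a constant factor, among deterministic methods that see the data only through Newton systems. In the same range, $(1+\varepsilon)$-approximate $\ell_1$ and $\ell_\infty$ regression with $n$ residuals take $O((n/\varepsilon)^{1/3})$ weighted least-squares problems. This lowers the known exponent of $1/\varepsilon$ from $2/3$ to $1/3$.**

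***Index Terms*— horizontal linear complementarity problem, modified-Newton step, large-update method, complexity bound, lower bound, regression.**

## I. INTRODUCTION

Let $M,N\in R^{n\times n}$ and $q\in R^n$. We consider the horizontal linear complementarity problem (LCP)

$$Mx+Ns=q,\qquad xs=0,\qquad x,s\ge 0, \tag{1}$$

under the column monotonicity condition

$$M\Delta x+N\Delta s=0\ \Rightarrow\ \Delta x^T\Delta s\ge 0. \tag{2}$$

The optimality conditions of linear and convex quadratic programs have this form.

The cost of an interior-point method (IPM) for (1) is usually measured by the number of Newton systems it solves. Kojima et al. [1] obtained the bound $O(\sqrt n\log(1/\varepsilon))$, and Ai and Zhang [2] reached it in a wide neighborhood. Zhang [3] treated infeasible starting points, with a larger power of $n$. Todd and Ye [4] showed that a class of long-step IPMs can need $\Omega(n^{1/3})$ iterations. Vladu [5] obtained $O(n^{1/3})$ iterations, up to logarithms, for symmetric M-matrices.

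At moderate accuracy, cube-root bounds are also known for $\ell_1$ and $\ell_\infty$ regression with $m$ residuals. The method of Christiano et al. [6], as extended by Chin et al. [7], solves $m^{1/3}\,\mathrm{poly}(\varepsilon^{-1}\log m)$ least-squares problems. Ene and Vladu [8] obtained $O(m^{1/3}\varepsilon^{-2/3}\log(1/\varepsilon)+\varepsilon^{-2}\log m)$. For $\ell_\infty$ regression, Carmon et al. [9] obtained $m^{1/3}\varepsilon^{-2/3}$ up to logarithms, and Jambulapati et al. [10] replaced $m$ by the rank. To our knowledge, the exponent $2/3$ in these bounds has not been improved.

Our starting point is the full-step IPM of Zhang and Xu [11], which uses the square root direction of Darvay [12]. They observed that this direction has a finite barrier, and saw this as an obstacle to large updates. They also proposed to look for an infeasible version. We use the same linear system with a different scaling and right-hand side, and we let the iterates leave the positive orthant by a controlled amount. This gives large updates from an infeasible start, and at moderate accuracy it needs fewer than $\sqrt n$ systems.

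Suppose that positive numbers $\zeta_p,\zeta_d$ are given such that some solution of (1) satisfies

$$\|x^*\|_\infty\le\zeta_p,\qquad \|s^*\|_1\le\zeta_d. \tag{3}$$

We call $(x,s)$ an *$\varepsilon$-solution* if

$$Mx+Ns=q,\qquad x\ge-\varepsilon\zeta_p e,\qquad \|[s]_-\|_1\le\varepsilon\zeta_d,\qquad x^Ts\le\varepsilon\zeta_p\zeta_d. \tag{4}$$

For $0<\varepsilon\le1$ our algorithm finds such a pair with $O((n/\varepsilon)^{1/3}+1/\varepsilon)$ Newton systems. The bound involves no logarithm and no condition number. For $n^{-1/2}\le\varepsilon\le1/12$ we prove a matching lower bound for all deterministic methods that see the data only through Newton systems. Both results carry over to $\ell_1$ and $\ell_\infty$ regression. At $\varepsilon=m^{-1/4}$, for instance, path following and the earlier bounds in terms of $m$ give about $\sqrt m$ systems, whereas the exact order in this model is $m^{5/12}$.

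Several ingredients come from earlier work. Our inner iteration is a Douglas–Rachford iteration [13] with a variable metric. Splitting methods were applied to barrier subproblems in [14]. The square root in its right-hand side is the smoothing function of [15], which also appears in the long-step method of [16]. The step size is of the type used by Permenter [17], and the counting of damped steps is in the spirit of [6], [18]. Lemma 4 is related to the rounding of nearly symmetric convex sets in [19]. The lower bound uses a resisting oracle [20], and it freezes coordinates as in [21].

Section II recalls the modified-Newton system. Section III introduces the new step, and Section IV states the algorithm. Section V proves the complexity bound, and Section VI proves the lower bound. Section VII treats regression, and Section VIII contains some final remarks.

Products, quotients, scalar funct of vectors and inequalities are componentwise. The all-one vector is $e$, the $j$th unit vector is $e_j$, and $\|\cdot\|$ is the 2-norm. We write $[x]_+=\max(x,0)$ and $[x]_-=\max(-x,0)$. Arithmetic is exact.

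## II. PRELIMINARY

We assume (2) and (3). No interior feasible point is required. Dividing $x$ by $\zeta_p$ and $s$ by $\zeta_d$ preserves (2), so in Sections II–VI we take $\zeta_p=\zeta_d=1$. Put

$$\mathcal L=\{(x,s):Mx+Ns=q\}.$$

### A. Consequences of monotonicity

*Lemma 1:* The function $x^Ts$ is convex on $\mathcal L$, and every $(x,s)\in\mathcal L$ satisfies

$$x^Ts\ge x^Ts^*+s^Tx^*. \tag{5}$$

*Proof:* The second derivative along a direction of $\mathcal L$ is $2\Delta x^T\Delta s\ge0$. Expanding $(x-x^*)^T(s-s^*)\ge0$ gives (5). ∎

In particular, an $\varepsilon$-solution satisfies $[x]_+^Ts^*+[s]_+^Tx^*\le3\varepsilon$.

### B. The modified-Newton direction

At a positive pair $(x,s)\in\mathcal L$, the direction of [11] is defined by

$$M\Delta x+N\Delta s=0,\qquad \frac{v\Delta x}{x}+\frac{v\Delta s}{s}=2(e-v),\qquad v=\sqrt{\frac{xs}{\mu}}.$$

The full step $(x',s')=(x+\Delta x,s+\Delta s)$ therefore solves

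$$Mx'+Ns'=q,\qquad d^{-1}x'+ds'=r, \tag{6}$$

with $d=\sqrt{x/s}$ and $r=2\sqrt\mu\,e$. This system depends on the old pair only through $d$. It is also the system of the log-domain method in [17].

For arbitrary $d>0$ and $r\in R^n$ we call (6) a *Newton system*. It has a unique solution. Indeed, a solution of the homogeneous square system has $x'^Ts'=-\|ds'\|^2$, so it vanishes by (2). The classic Newton system is also of the form (6).

## III. NEW SEARCH DIRECTION

### A. A proximity measure

From now on $\mu$ measures the total gap. For $x\ge-\mu e$ define

$$a=x+2\mu e,\qquad \sigma(x,s;\mu)=\Big\|\Big[\frac{\mu}{n}a^{-1}-s\Big]_+\Big\|_1 .$$

This quantity is finite even when $x$ or $s$ has negative components. We work in the neighborhood

$$\mathcal N(\mu)=\{(x,s)\in\mathcal L:\ x\ge-\mu e,\ \ x^Ts\le6\mu,\ \ \sigma(x,s;\mu)\le6\mu\}.$$

Since $\|[s]_-\|_1\le\sigma(x,s;\mu)$, every point of $\mathcal N(\mu)$ is a $6\mu$-solution.

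### B. A rescaled modified-Newton step

Fix $(x,s)\in\mathcal N(\mu)$ and put

$$K=\max\{(4n/\mu)^{1/3},\ 4/\mu\}. \tag{7}$$

For any $(x',s')\in\mathcal L$ we introduce the scaled vectors

$$\tilde x=\frac{x'}{Ka},\qquad \tilde s=\frac{Ka\,s'}{\mu}. \tag{8}$$

Then $x's'=\mu\tilde x\tilde s$, so (5) also holds in scaled variables.

The step is controlled by an auxiliary vector $t<e$. Put

$$g=e-[t]_+,\qquad \rho=\sqrt{t^2+\frac8n e},$$

and let $(x',s')$ solve (6) with

$$d=\frac{Kag}{\sqrt\mu},\qquad r=\sqrt\mu\,\rho. \tag{9}$$

Equivalently, $g^{-1}\tilde x+g\tilde s=\rho$. For $t=0$ the right-hand side is a multiple of $e$, as in [11].

The positive pair

$$\hat x=\frac{g(\rho-t)}2,\qquad \hat s=\frac{\rho+t}{2g}$$

also satisfies $g^{-1}\hat x+g\hat s=\rho$. Moreover,

$$\hat x\hat s=\frac2n e,\qquad g^{-1}\hat x-g\hat s=-t,\qquad \hat s\ge g^{-1}[t]_+. \tag{10}$$

Hence there is a unique vector $z$ with

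$$\tilde x=\hat x-gz,\qquad \tilde s=\hat s+g^{-1}z. \tag{11}$$

We replace $t$ by $t^+=t+\alpha gz$, where $\alpha$ is a step size. Thus $t$ accumulates the amount by which $\tilde x$ falls short of $\hat x$. When a component of $t$ approaches $1$, the corresponding component of $d$ shrinks.

### C. Some more basic results

The analysis uses the twice continuously differentiable function

$$\psi(t)=\begin{cases}t^2/2,&t\le0,\\ -t-\log(1-t),&0\le t<1.\end{cases}$$

With $g=1-[t]_+$ we have $\psi'(t)=t/g$ and $\psi''(t)=1/g^2$. Also $\psi(t)\ge[t]_-^2/2$ and $\psi'(t)\ge-[t]_-$.

*Lemma 2:* Let $t<1$ and $|h|\le1/4$ be scalars. Then $t+gh<1$ and

$$\psi(t+gh)\le\psi(t)+th+h^2,\qquad \psi'(t+gh)\le\psi'(t)+\frac{h+2h^2}{g}.$$

*Proof:* For $\xi$ between $0$ and $h$, the number $1-[t+g\xi]_+$ lies between $g$ and $g(1-\xi)$. In particular it is at least $3g/4$. This gives $t+gh<1$, and Taylor's formula gives the first inequality. For either sign of $h$ it also gives

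$$\psi'(t+gh)-\psi'(t)\le\frac1g\int_0^h\frac{d\xi}{(1-\xi)^2}=\frac{h}{g(1-h)}\le\frac{h+2h^2}{g}.$$

This proves the lemma. ∎

*Lemma 3:* If $0<\alpha\le1/4$ and $\alpha\|z\|_\infty^2\le1/4$, then $t^+<e$ and

$$\begin{aligned}
\alpha\tilde x&=\alpha\hat x-(t^+-t),\\
\alpha\tilde s&\ge\tfrac12\alpha\hat s+\psi'(t^+)-\psi'(t)-\tfrac12\alpha z^2,\\
\alpha\tilde x\tilde s&\le\tfrac{2\alpha}{n}e-\psi(t^+)+\psi(t)-\tfrac34\alpha z^2.
\end{aligned}$$

*Proof:* The vector $h=\alpha z$ satisfies $\|h\|_\infty\le1/4$, so Lemma 2 applies to each component. The first relation is immediate from (11).

By (11) and Lemma 2,

$$\alpha\tilde s\ge\alpha\hat s+\psi'(t^+)-\psi'(t)-2g^{-1}h^2.$$

Since $g^{-1}=e+g^{-1}[t]_+$, the conditions on $\alpha$ and (10) give

$$2g^{-1}h^2\le2\alpha^2z^2+2\alpha^2z^2\hat s\le\tfrac12\alpha z^2+\tfrac12\alpha\hat s.$$

This proves the second relation.

Finally, (10) and (11) give $\tilde x\tilde s=\frac2ne-tz-z^2$. Lemma 2 gives $-th\le\psi(t)-\psi(t^+)+h^2$, and $h^2\le\alpha z^2/4$. The third relation follows. ∎

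## IV. GENERIC LARGE-UPDATE ALGORITHM FOR LCP

Each outer iteration averages a number of full steps, moves toward their average, and halves $\mu$. Each inner iteration solves one Newton system and uses $O(n)$ further operations.

---

**Large-update modified-Newton algorithm**

**Input:** an accuracy parameter $\varepsilon>0$.

**begin**
&emsp;let $(x,s)$ solve (6) with $d=n^{1/4}e$ and $r=0$; $\ \mu:=2\sqrt n$;
&emsp;**while** $6\mu>\varepsilon$ **do**
&emsp;**begin**
&emsp;&emsp;$a:=x+2\mu e$; compute $K$ by (7);
&emsp;&emsp;$t:=0$; $\ \Lambda:=0$; $\ (\bar x,\bar s):=(0,0)$;
&emsp;&emsp;**while** $\Lambda<3K$ **do**
&emsp;&emsp;**begin**
&emsp;&emsp;&emsp;compute $(x',s')$ by (6), (9), and $z$ by (11);
&emsp;&emsp;&emsp;$\alpha:=\min\{1/4,\ 1/(4\|z\|_\infty^2),\ 3K-\Lambda\}$;
&emsp;&emsp;&emsp;$(\bar x,\bar s):=(\bar x,\bar s)+\frac{\alpha}{3K}(x',s')$;
&emsp;&emsp;&emsp;$t:=t+\alpha gz$; $\ \Lambda:=\Lambda+\alpha$;
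&emsp;&emsp;**end**
&emsp;&emsp;$(x,s):=\frac14(x,s)+\frac34(\bar x,\bar s)$; $\ \mu:=\mu/2$;
&emsp;**end**
**end**

---

## V. COMPLEXITY ANALYSIS

In Subsections A–C we consider one outer iteration that starts from a point $(x,s)\in\mathcal N(\mu)$.

### A. Location of the solution

Let $(\tilde x^*,\tilde s^*)$ be the solution in (3), scaled by (8). The next lemma explains the cube root. The vector $x^*/a$ has 1-norm $O(n)$ and infinity-norm at most $1/\mu$, so its squared 2-norm is only $O(n/\mu)$.

*Lemma 4:* One has

$$\|\tilde x^*\|_\infty\le\tfrac14,\qquad \|\tilde s^*\|_1+\|\tilde x^*\|^2\le14K.$$

*Proof:* Since $a\ge\mu e$ and $x^*\le e$, we have $\|\tilde x^*\|_\infty\le1/(K\mu)\le1/4$. By the definitions of $a$ and $\sigma$, and by (3) and (5),

$$a^Ts^*+\frac\mu n\|x^*/a\|_1\le x^Ts^*+2\mu+s^Tx^*+\sigma(x,s;\mu)\le14\mu.$$

Now $\|\tilde s^*\|_1=Ka^Ts^*/\mu$, and (7) gives

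$$\|\tilde x^*\|^2\le\frac{\|x^*/a\|_1}{K^2\mu}\le\frac Kn\|x^*/a\|_1 .$$

Adding these two expressions proves the lemma. ∎

### B. Number of inner iterations

Consider any initial segment of the inner loop. All sums below run over its steps, and $t$ denotes the value at its end. Put

$$\Lambda=\sum\alpha,\qquad X=\sum\alpha\hat x,\qquad S=\sum\alpha\hat s,\qquad w=\sum\alpha z^2.$$

Summing the relations in Lemma 3, we obtain

$$\sum\alpha\tilde x=X-t\ge X-e, \tag{12}$$

$$\sum\alpha\tilde s\ge\tfrac12S-[t]_--\tfrac12w, \tag{13}$$

$$\sum\alpha\tilde x^T\tilde s\le2\Lambda-\tfrac12\|[t]_-\|^2-\tfrac34\|w\|_1. \tag{14}$$

*Lemma 5:* At every stage of the inner loop,

$$\|[t]_-\|^2+2\|w\|_1\le80K. \tag{15}$$

The loop ends after at most $172K+1$ steps.

*Proof:* Apply (5) to each full step, and use (12), (13) and $X,S\ge0$. This gives

$$\begin{aligned}
\sum\alpha\tilde x^T\tilde s&\ge-\|\tilde s^*\|_1-\|[t]_-\|\,\|\tilde x^*\|-\tfrac12\|w\|_1\|\tilde x^*\|_\infty\\
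&\ge-\|\tilde s^*\|_1-\|\tilde x^*\|^2-\tfrac14\|[t]_-\|^2-\tfrac18\|w\|_1 .
\end{aligned}$$

Comparing with (14) and using Lemma 4, we find

$$\tfrac14\|[t]_-\|^2+\tfrac58\|w\|_1\le2\Lambda+14K\le20K,$$

which implies (15).

At most $12K$ steps have $\alpha=1/4$. A step with $\alpha=1/(4\|z\|_\infty^2)$ increases $\|w\|_1$ by at least $1/4$, so by (15) there are at most $160K$ such steps. A step with $\alpha=3K-\Lambda$ is the last one. ∎

### C. Proximity changes after one iteration

*Lemma 6:* The new iterate $(x^+,s^+)=\frac14(x,s)+\frac34(\bar x,\bar s)$ belongs to $\mathcal N(\mu^+)$, where $\mu^+=\mu/2$.

*Proof:* At the end of the inner loop $\Lambda=3K$. Thus $(\bar x,\bar s)$ and $(x^+,s^+)$ are convex combinations of points of $\mathcal L$. By Lemma 1 and (14), $\bar x^T\bar s\le2\mu$. Hence

$$(x^+)^Ts^+\le\tfrac14\cdot6\mu+\tfrac34\cdot2\mu=6\mu^+.$$

By (8) and (12), $\bar x\ge a(X-e)/3$. Therefore

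$$x^+\ge\tfrac14(x-a)+\tfrac14aX=-\mu^+e+\tfrac14aX.$$

So $x^+\ge-\mu^+e$, and $a^+=x^++2\mu^+e$ satisfies $a^+\ge aX/4$.

It remains to bound $\sigma$. The Cauchy–Schwarz inequality and (10) give $XS\ge\frac2n\Lambda^2e=\frac{18K^2}{n}e$. Thus

$$\frac{\mu^+}{na^+}\le\frac{2\mu}{naX}\le\frac{\mu S}{8K^2a}.$$

On the other hand, (8) and (13) give

$$s^+\ge\frac s4+\frac{\mu}{4K^2a}\Big(\frac S2-[t]_--\frac w2\Big).$$

Subtracting, we obtain

$$\frac{\mu^+}{na^+}-s^+\le\frac14\Big(\frac{\mu}{na}-s\Big)+\frac{\mu}{4a}\Big(\frac{[t]_-}{K^2}-\frac en+\frac{w}{2K^2}\Big).$$

Here $\mu/a\le e$, and the arithmetic-geometric mean inequality gives

$$\frac{[t]_-}{K^2}-\frac en\le\frac{n[t]_-^2}{4K^4}.$$

By (7), both $n/K^3$ and $1/K$ are at most $\mu/4$. Using (15), we conclude that

$$\begin{aligned}
\sigma(x^+,s^+;\mu^+)&\le\frac14\sigma(x,s;\mu)+\frac{n\|[t]_-\|^2}{16K^4}+\frac{\|w\|_1}{8K^2}\\
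&\le\frac32\mu+\frac{\mu}{64K}\big(\|[t]_-\|^2+2\|w\|_1\big)\le\frac{11}{4}\mu<6\mu^+.
\end{aligned}$$

The proof is complete. ∎

### D. Complexity bound

*Theorem 7:* Assume (2) and (3), and let $0<\varepsilon\le n$. The algorithm returns an $\varepsilon$-solution after solving

$$O\Big(\Big(\frac n\varepsilon\Big)^{1/3}+\frac1\varepsilon\Big)$$

Newton systems, with an absolute constant. For $\varepsilon\ge n^{-1/2}$ this is $O((n/\varepsilon)^{1/3})$.

*Proof:* The initial pair has $s=-x/\sqrt n$, so $x^Ts\le0$. Inequality (5) becomes $\|x\|^2\le x^T(x^*-\sqrt n\,s^*)$. Hence $\|x\|\le2\sqrt n=\mu$ and $\|s\|_1\le\|x\|\le\mu$. It follows that $x\ge-\mu e$ and $\sigma(x,s;\mu)\le1+\mu\le6\mu$. Thus the initial pair lies in $\mathcal N(\mu)$.

By Lemma 6 this property is maintained, so the output is an $\varepsilon$-solution. Every outer iteration has $\varepsilon/6<\mu\le2\sqrt n$, and in particular $K\ge1$. Summing two geometric series gives

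$$\sum K\le\frac{(24n/\varepsilon)^{1/3}}{1-2^{-1/3}}+\frac{48}{\varepsilon}\le14\Big(\frac n\varepsilon\Big)^{1/3}+\frac{48}\varepsilon .$$

By Lemma 5 the total number of Newton systems is at most $1+173\sum K$. ∎

## VI. A MATCHING LOWER BOUND

A *deterministic Newton method* chooses pairs $(d,r)$ adaptively, receives the solutions of (6), and has no other access to $M,N,q$. Its remaining computations are unrestricted, and its iterates need not follow any path.

For a subspace $Z\subseteq R^n$, a *query* $(d,r)$ returns the unique pair with

$$u\in Z,\qquad s\in Z^\perp,\qquad d^{-1}u+ds=r. \tag{16}$$

We shall answer queries so that it remains undecided whether $Z$ or $Z^\perp$ contains a positive vector.

### A. Answering one query

Let $U$ and $V$ be the spans of the vectors $u$ and $s$ returned so far. We maintain two further vectors $y,\lambda$ such that

$$U\perp V,\qquad y\perp V,\qquad \lambda\perp U,\qquad y^T\lambda=n. \tag{17}$$

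The answers are then correct for every $Z$ with $U\subseteq Z\subseteq V^\perp$.

*Lemma 8:* Assume (17) and $\dim U+\dim V\le n-3$. For a query $(d,r)$, let $E$ be the span of $d^{-1}U$, $dV$, $r$, $d^{-1}y$ and $d\lambda$. Suppose that $\Delta y$ and $\Delta\lambda$ have disjoint supports and

$$d^{-1}\Delta y\perp E,\qquad d\Delta\lambda\perp E,\qquad \|d^{-1}\Delta y\|\,\|d\Delta\lambda\|\ge2n. \tag{18}$$

Then there is a pair $(u,s)$ with $d^{-1}u+ds=r$ such that (17) holds for $U+Ru$, $V+Rs$, $y+\Delta y$ and $\lambda+\Delta\lambda$.

*Proof:* Dividing $U,y,\Delta y,u$ by $d$ and multiplying $V,\lambda,\Delta\lambda,s$ by $d$, we may assume that $d=e$. Let $W=(U+V)^\perp$, and let $\bar r,\bar y,\bar\lambda$ be the orthogonal projections of $r,y,\lambda$ onto $W$. Write $r=r_U+r_V+\bar r$ with $r_U\in U$ and $r_V\in V$. By (17), $\bar y^T\bar\lambda=n$.

The vectors $y'=\bar y+\Delta y$ and $\lambda'=\bar\lambda+\Delta\lambda$ lie in $W$ and are linearly independent. For real $\xi,\eta$, condition (18) gives

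$$\begin{aligned}
\|\xi y'+\eta\lambda'\|^2&=\|\xi\bar y-\eta\bar\lambda\|^2+4n\xi\eta+\xi^2\|\Delta y\|^2+\eta^2\|\Delta\lambda\|^2\\
&\ge\|\xi\bar y-\eta\bar\lambda\|^2 .
\end{aligned}$$

So the linear functional $\xi y'+\eta\lambda'\mapsto\bar r^T(\xi\bar y-\eta\bar\lambda)$ has norm at most $\|\bar r\|$. Represent it by a vector in the span of $y',\lambda'$. Since $\dim W\ge3$, we can add a component orthogonal to this span and obtain $h\in W$ with

$$\|h\|=\|\bar r\|,\qquad h^Ty'=\bar r^T\bar y,\qquad h^T\lambda'=-\bar r^T\bar\lambda .$$

Put $u=r_U+(\bar r+h)/2$ and $s=r_V+(\bar r-h)/2$. Then $u+s=r$, $u\perp V$ and $s\perp U$. The three properties of $h$ give, respectively,

$$u^Ts=0,\qquad s^T(y+\Delta y)=0,\qquad u^T(\lambda+\Delta\lambda)=0.$$

The remaining relations in (17) follow from (18) and the disjointness of the supports. ∎

### B. Keeping both vectors positive

The increments in (18) must be long, but their negative components must be small. We build them from the following vectors.

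*Lemma 9:* Let $F\subseteq R^n$ be a subspace of dimension at most $k$, where $k\ge1$ is an integer. Let $I$ be an index set with $|I|\ge8k$. For at least half of the indices $j\in I$ there is a vector $f^j$, supported on $I\setminus\{j\}$, such that

$$e_j+f^j\perp F,\qquad \|f^j\|_\infty\le\frac{32k}{|I|},\qquad \|f^j\|^2\le\frac{32k}{|I|}.$$

*Proof:* Put $l=\lfloor|I|/(8k)\rfloor$. Choose uniformly at random an index $j\in I$ and $l$ disjoint subsets of $I\setminus\{j\}$, each of size $8k-1$. For one such subset $J$, let $P$ be the orthogonal projector onto the restriction of $F$ to the coordinates $J\cup\{j\}$. Its trace is at most $k$, so by symmetry the expectation of $P_{jj}$ is at most $1/8$. Call $J$ good if $P_{jj}\le1/2$. This fails with probability at most $1/4$.

If $J$ is good, write $(e_j-Pe_j)/(1-P_{jj})=e_j+f$. This vector is orthogonal to $F$. The vector $f$ is supported on $J$, and $\|f\|^2=P_{jj}/(1-P_{jj})\le1$.

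With probability at least $1/2$, at least $l/2$ of the subsets are good. Hence at least half of the indices $j$ admit such a choice of subsets. Let $f^j$ be the average of the corresponding vectors $f$. Their supports are disjoint, so both $\|f^j\|_\infty$ and $\|f^j\|^2$ are at most $2/l\le32k/|I|$. ∎

*Lemma 10:* Let $n^{-1/2}\le\varepsilon\le1/12$, and let $T$ be an integer with $1\le T\le(n/\varepsilon)^{1/3}/16000$. Any $T$ adaptively chosen queries can be answered so that the answers are correct for two subspaces $Z_0$ and $Z_1$, where $Z_0^\perp$ contains a positive vector and $Z_1$ contains a vector with all components in $[2\varepsilon,1]$.

*Proof:* Put

$$G=\frac1{8\varepsilon},\qquad p=\big\lceil2(n^2/G^4)^{1/3}\big\rceil,\qquad H=pG.$$

Since $3/2\le G\le\sqrt n$, we have $2(n^2/G)^{1/3}\le H\le3(n^2/G)^{1/3}$. Consequently

$$GH^3\ge8n^2,\qquad TH\le n/2560. \tag{19}$$

We start with $U=V=\{0\}$ and $y=\lambda=e$. We keep the representations

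$$y=e+G\sum_{j\in B}e_j+\beta,\qquad \lambda=e+H\sum_{j\in C}e_j+\gamma,$$

where initially $B=C=\emptyset$ and $\beta=\gamma=0$. Call an index $i$ *free* if $i\notin B\cup C$, $|\beta_i|\le1/4$ and $|\gamma_i|\le1/4$. We show by induction that after $k\le T$ queries

$$|B|=kp,\quad |C|=k,\quad \|\beta\|^2,\|\gamma\|^2\le kH,\quad \|\beta\|_\infty,\|\gamma\|_\infty\le\tfrac12 . \tag{20}$$

Let $(d,r)$ be the next query. By (19) and (20), at most $34TH\le n/2$ indices are not free. Split the free indices into sets $I_1,I_2$, each of size at least $n/5$, so that $d_i\le d_j$ whenever $i\in I_1$ and $j\in I_2$.

Let $E$ be as in Lemma 8. Apply Lemma 9 to $I_1$ with $F=d^{-1}E+R\beta$, and to $I_2$ with $F=dE+R\gamma$. Both subspaces have dimension at most $2T+2\le4T$. By (19), the resulting vectors satisfy

$$\|f^j\|_\infty,\ \|f^j\|^2\le\frac{640T}{n}\le\frac1{4H}.$$

Choose a set $B'\subseteq I_1$ of $p$ indices and one index $j'\in I_2$ for which these vectors exist. This is possible because $p\le H\le n/2560$. Put

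$$\Delta y=G\sum_{j\in B'}(e_j+f^j),\qquad \Delta\lambda=H(e_{j'}+f^{j'}).$$

Add $B'$ to $B$ and $j'$ to $C$. The increment of $\beta$ is $\Delta\beta=G\sum_{j\in B'}f^j$, and the triangle inequality gives $\|\Delta\beta\|_\infty\le1/4$ and $\|\Delta\beta\|^2\le H/4$. Since $\beta\perp\Delta y$,

$$\beta^T\Delta\beta=-G\sum_{j\in B'}\beta_j\le H/4 .$$

Thus $\|\beta\|^2$ grows by less than $H$. Only free components change, so $\|\beta\|_\infty\le1/2$ is preserved. The same argument applies to $\gamma$, and this proves (20).

On $B'$ the components of $\Delta y$ are at least $G-1/4\ge3G/4$, while $\Delta\lambda_{j'}=H$. By the choice of $I_1,I_2$ and by (19),

$$\|d^{-1}\Delta y\|\,\|d\Delta\lambda\|\ge\tfrac34G\sqrt p\,H=\tfrac34\sqrt{GH^3}\ge2n .$$

So Lemma 8 provides an answer that preserves (17).

At the end, take $Z_0=U$ and $Z_1=U+Ry$. By (20), $\lambda\in Z_0^\perp$ is positive and $e/2\le y\le2Ge$. The vector $y/(2G)\in Z_1$ has all components in $[2\varepsilon,1]$. ∎

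### C. Complexity bound

*Theorem 11:* Let $n^{-1/2}\le\varepsilon\le1/12$. Suppose that a deterministic Newton method finds an $\varepsilon$-solution of every problem (1) that satisfies (2) and (3) with $\zeta_p=\zeta_d=1$. Then on some such problem it solves more than $(n/\varepsilon)^{1/3}/16000-1$ Newton systems.

*Proof:* Consider the problems with

$$\mathcal L=(-2\varepsilon e+Z)\times Z^\perp .$$

They can be written in the form (1), and they satisfy (2). The Newton system $(d,r)$ is equivalent to the query $(d,r+2\varepsilon d^{-1})$. If $Z$ contains a vector $u^*$ with components in $[2\varepsilon,1]$, then $(u^*-2\varepsilon e,0)$ is a solution satisfying (3).

Suppose that the method always stops within $T-1$ systems, with $T$ as in Lemma 10. Answer its queries by that lemma. The answers are correct for an admissible problem, so the method stops with some output $(x,s)$. Make one more query, with $d=e$ and $r=x+2\varepsilon e$.

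The output must be an $\varepsilon$-solution for the final subspace $Z_1$. Hence $r\in Z_1$ and $r>0$, and the last answer is $(r,0)$. This answer is also correct for $Z_0$, so $r\in Z_0$. That is impossible, because $Z_0^\perp$ contains a positive vector. ∎

## VII. A SIMPLE APPLICATION

Let $A$ be a matrix with $m$ rows, and let $b\in R^m$. A *weighted least-squares problem* is the minimization of $\|D(A\xi-h)\|$ over $\xi$, for a positive diagonal matrix $D$ and a vector $h$.

*Theorem 12:* Let $p\in\{1,\infty\}$ and $0<\varepsilon\le1$.

(i) The value $\min_\xi\|A\xi-b\|_p$ can be approximated within the factor $1+\varepsilon$, together with a corresponding vector $\xi$, by a deterministic method that solves $O((m/\varepsilon)^{1/3}+1/\varepsilon)$ weighted least-squares problems.

(ii) Let $m^{-1/2}\le\varepsilon\le1/12$. A deterministic method that learns about $A$ only through the fitted vectors $A\xi$ of such problems needs $\Omega((m/\varepsilon)^{1/3})$ of them in the worst case, even to approximate the value.

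*Proof:* (i) We may assume that the least-squares residual $b^0$ of $b$ is nonzero. Consider the dual pair

$$\omega=\max\{c^Tu:u\in Z,\ \|u\|_\infty\le1\}=\min\{\|y\|_1:y\in c+Z^\perp\}. \tag{22}$$

For $p=1$ take $Z^\perp=\mathrm{range}\,A$ and $c=b$. The optimal value is then $\omega$. For $p=\infty$ take $Z=\mathrm{range}\,A+Rb$ and $c=b^0/\|b^0\|^2$. Then each $u\in Z$ with $c^Tu>0$ gives a residual $u/c^Tu$, and the optimal value is $1/\omega$.

We write (22) as an LCP with $n=2m$. Let $\mathcal L$ consist of the pairs

$$x=(e-u;\,e+u),\qquad s=(s';s''),\qquad u\in Z,\quad y=s'-s''\in c+Z^\perp .$$

This affine space has dimension $n$, it satisfies (2) with equality, and on it $x^Ts=e^Ts-c^Tu$. An optimal pair of (22) gives a solution with $\|x^*\|_\infty\le2$ and $\|s^*\|_1=\omega$.

Eliminating $s$ from (6) leaves an equation $y=Du+h$ with a known positive diagonal $D$ and a known $h$. This is a weighted projection onto $Z$, or equivalently onto $c+Z^\perp$. It takes at most two weighted least-squares problems with $A$.

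Let $\zeta\ge\omega$, and apply Theorem 7 with $\zeta_p=2$, $\zeta_d=\zeta$ and accuracy $\delta$. By (4),

$$\|u\|_\infty\le1+2\delta,\qquad \|y\|_1\le e^Ts+2\|[s]_-\|_1\le c^Tu+4\delta\zeta. \tag{23}$$

If $\zeta=O(\omega)$, then $u/(1+2\delta)$ and $y$ are exactly feasible in (22) and have relative error $O(\delta)$. Taking $\delta$ to be a small constant multiple of $\varepsilon$ gives the required accuracy.

It remains to find such a $\zeta$. Ordinary least squares gives $l$ with $l\le\omega\le Ql$, where $Q=\sqrt m$. While $Q>7^6$, run the algorithm with $\zeta=Q^{1/3}l$ and $\delta=Q^{1/3}$, for at most the number of steps allowed by Theorem 7. If $\omega\le\zeta$, then (23) gives $\|y\|_1\le7Q^{2/3}l$. So we either obtain this upper bound on $\omega$, or learn that $\omega>Q^{1/3}l$. In both cases $Q$ can be replaced by $7Q^{2/3}\le Q/7$. A run costs $O(m^{1/3}Q^{-1/9})$ systems, so all runs together cost $O(m^{1/3})$.

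(ii) Apply Lemma 10 with $n=m$. A weighted projection onto $Z$ or $Z^\perp$ is one query (16). Let $u^*\in Z_1$ have all components in $[2\varepsilon,1]$.

For $p=\infty$ take $b=e$ and $\mathrm{range}\,A=Z$. The optimal value is $1$ for $Z_0$, because $Z_0$ contains no positive vector. For $Z_1$ it is at most $\|e-u^*\|_\infty\le1-2\varepsilon$.

For $p=1$ let the residuals range over $\{s\in Z^\perp:e^Ts=1\}$. An initial query $(e,e)$ returns a vector $s\ne0$, since $e\notin Z_0$. This supplies the common point $b=s/e^Ts$. Each weighted least-squares problem is then simulated by two queries. The optimal value is $1$ for $Z_0$. For $Z_1$ it is at least $1/(1-2\varepsilon)$, because

$$1=(e-u^*)^Ts\le(1-2\varepsilon)\|s\|_1$$

for every residual $s$.

In both cases the two values differ by a factor greater than $1+\varepsilon$, while the answers are identical. ∎

## VIII. CONCLUSION

We presented a large-update algorithm for monotone LCP that is built on the modified-Newton system and needs no feasible starting point. Under the bounds (3), and for $n^{-1/2}\le\varepsilon\le1/12$, deterministic Newton methods need exactly $\Theta((n/\varepsilon)^{1/3})$ systems to find an $\varepsilon$-solution. The same order holds for $\ell_1$ and $\ell_\infty$ regression.

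The result concerns moderate relative accuracy and allows the sign violations in (4). The bound is polynomial in $1/\varepsilon$, so it does not replace the $O(\sqrt n\log(1/\varepsilon))$ bound at high accuracy. For very tall regression matrices, the rank-based bound of [10] remains better. The constants are large, and the algorithm has not been tested numerically. The lower bound does not cover randomized methods or methods that read the matrix entries.

Two questions remain open. One is whether $m$ can be replaced by the rank of $A$ in Theorem 12(i). The other is whether the lower bound holds for randomized methods.
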